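\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\ssG}{\mathcal{G}}
\newcommand{\ssF}{\mathcal{F}}
\newcommand{\ssP}{\mathcal{P}}
\newcommand{\ssM}{\mathcal{M}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\begin{center}
\LARGE Minimax analysis of multi-step time series forecasting with conditional Wasserstein GANs
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

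\begin{abstract}
We study forecasts of a stationary time series that are obtained by iterating a learned conditional generator. The true generator has an encoder-decoder structure with smoothness $\beta$ and intrinsic dimension $d_g$, and no transition density is assumed. If perturbations grow by a factor of at most $\Lambda>1$ per step, the usual Wasserstein error bound at lead time $h$ is $\Lambda^{h}n^{-\beta/(2\beta+d_g)}$. We show that this is not the statistical limit. For integer $\Lambda$ and mixing times of order $\log n$, the minimax error over the first $h$ steps is of order
\[
\Lambda^{\theta h}\,n^{-\beta/(2\beta+d_g)},\qquad \theta=d_g/(2\beta+d_g),
\]
until $h$ is within $O(\log\log n)$ of the horizon $\beta\log n/(d_g\log\Lambda)$ at which uniform consistency ends. A single conditional GAN with $\theta$-H\"older critics, constrained by the known sensitivity bound, attains this rate at all these lead times. Networks of the size used for one-step estimation reach asymptotically at most the fraction $\theta$ of the horizon, however they are trained. For a class of random amplification factors that vanish with positive probability, we find the minimax rate for every $h\le\infty$ up to logarithms. Errors then compound if the moment of order $\theta$ of the factor exceeds one, and do not if it is below one. The lower bounds assume uniform latent variables, $d_g\ge3$, enough lags and coordinates, and sufficiently large class constants.
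\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs, cf.\ \cite{gan}) and their Wasserstein versions (WGANs, cf.\ \cite{wgan}) learn to sample from a distribution by playing a generator against a critic. In conditional form (cf.\ \cite{cgans}) they produce probabilistic forecasts. Let $A_t\in[0,1]^p$ be a time series observed up to time $n$, and let $Y_t=(A_t,\dots,A_{t-r+1})$. One fits a generator $g$ such that $g(Z,Y_{t-1})$, with a latent variable $Z$, imitates the law of $A_t$ given the past. To look $h$ steps ahead, the output is fed back into the generator repeatedly.

Haas and Richter \cite{hr} analyzed the first of these steps. For mixing data and generators with encoder-decoder structure, they obtained the rate $n^{-\beta/(2\beta+d_g)}$, up to logarithms, in a network-based distance between joint laws. Here $\beta$ is the smoothness and $d_g$ the intrinsic dimension of the generator. Later work gave rates in the Wasserstein distance itself for unconditional GANs \cite{chae,sal} and for conditional generation \cite{liu,park}, and consistency for time series \cite{meitz}.

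The subsequent steps are usually treated by a perturbation bound (cf.\ \cite{asadi,rudolf}). If the dynamics amplify perturbations by a factor $\Lambda>1$ per step, a one-step error of the above order leads to the bound
\begin{equation}\label{naive}
\Lambda^{h}\,n^{-\beta/(2\beta+d_g)}
\end{equation}
at lead time $h$. It is tempting to regard the factor $\Lambda^h$ as the unavoidable price of chaos.

The aim of this paper is to find the best possible forecast error as a joint function of $n$ and $h$. We allow the amplification over $j$ steps to be a product $B_j=b_1\cdots b_j$ of independent random factors, with $B_0=1$. The answer is expressed by
\begin{equation}\label{psi}
\Psi_{n,h}:=\IE\Big[\Big(1\wedge \delta_n\max_{0\le j<h}B_j\Big)^{\theta}\Big],\qquad
\delta_n:=n^{-\beta/d_g},\qquad \theta:=\frac{d_g}{2\beta+d_g}.
\end{equation}
For $h=1$ this is the rate $\delta_n^\theta=n^{-\beta/(2\beta+d_g)}$ of \cite{hr}. For $b_j=\Lambda$ it grows like $\Lambda^{\theta h}$, exponentially more slowly than \eqref{naive}.

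The reason is that noise hinders learning but also protects forecasts. At noise level $\sigma$, a regression function can be learned with accuracy $(\sigma^2/n)^{\beta/(2\beta+d_g)}$. This error stops growing once the noise itself has been amplified to order one. The least favorable level for lead time $h$ is therefore $\sigma\approx\Lambda^{-h}$, which gives \eqref{psi}. A general generator has no single noise level, so we estimate the transition law at all resolutions at once.

Our results are as follows. All lower bounds are proved under condition \eqref{dims} on the dimensions and the latent law, and for sufficiently large class constants.
\begin{enumerate}
\item We construct a conditional WGAN with $\theta$-H\"older critics and bound the error of its iterates at every lead time (Theorem \ref{thm_upper}). It uses the generator class and the sensitivity bound, but not the lead time. In \cite[Remark 3.3]{hr} it is asked how to choose a critic smoothness $\gamma\ge1$. For iterated forecasts we obtain optimality with a value below one.
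\item For integer $\Lambda\ge2$ and mixing times of order $\log n$, we show that $\Psi_{n,h}$ is the minimax rate up to constants, except within $O(\log\log n)$ steps of its saturation (Theorem \ref{thm_const}). The lower bound also covers methods that fit a separate model for each lead time.
\item In the same model, networks of the size prescribed in \cite{hr} cannot beat \eqref{naive} by more than logarithmic factors before their error is of order one (Theorem \ref{thm_small}).
\item For random factors that depend smoothly on a latent variable and vanish on an interval, $\Psi_{n,h}$ is the minimax rate up to logarithms for all $h\le\infty$ (Theorem \ref{thm_random}). There is a phase transition at $\IE b_1^\theta=1$ (Corollary \ref{cor_phase}).
\end{enumerate}

The closest predecessor of \eqref{psi} known to us is the heuristic scaling law of Farmer and Sidorowich \cite{farmer} for noise-free chaotic maps, which in our notation predicts the error $\Lambda^h\delta_n$. The minimax error with unknown noise turns out to be its $\theta$-th power. Lower bounds on compounding errors in the different problem of imitation learning appear in \cite{simchowitz}. A rate $n^{-\gamma\beta/d}$ for critics of low smoothness $\gamma$ was found in \cite{tang} for unconditional estimation on manifolds.

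On the technical side, building critics from pairs of candidates goes back to \cite{yatracos} and was used for GANs in \cite{chae,sal}. Adding noise to the input of a critic is known as instance noise \cite{sonderby}, and \cite{block} uses smoothing to pass from transport errors to total variation along trajectories. The lower bounds use Assouad's method (cf.\ \cite{tsybakov}).

Section \ref{sec_est} introduces the model and the estimator. Section \ref{sec_upper} contains the upper bounds and confidence intervals, and Section \ref{sec_minimax} the minimax rates. We conclude in Section \ref{sec_conc}. The proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|g\|_\infty=\sup_x|g(x)|$ and $Pf=\int f\,dP$. The Wasserstein distance $W_1(P,Q)$ is the supremum of $(P-Q)f$ over $1$-Lipschitz functions $f$. The H\"older ball of smoothness $\beta$ and radius $K$ on a unit cube is $C^\beta(K)$. Throughout, $n\ge3$. Constants $c,C>0$, and those hidden in $\asymp$, may depend on the fixed parameters of the model. They never depend on $n$, on the lead time, or on the mixing time $\tau$ defined below.

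\section{The Wasserstein GAN estimator with H\"older critics}\label{sec_est}

\subsection{Model assumption}

Let $Z_t$ be i.i.d.\ with a known law $\IP^Z$ on $[0,1]^{d_Z}$. We observe $A_{-r+1},\dots,A_n$ from a strictly stationary process with
\[
A_t=g^*(Z_t,Y_{t-1}),\qquad Y_t=(A_t,\dots,A_{t-r+1})\in[0,1]^{pr},
\]
where $Z_t$ is independent of $(A_s,Z_s)_{s<t}$. The law of $Y_0$ is denoted by $\pi$. The generator belongs to the class of \cite[Definition 2.2]{hr}.

\begin{defi}[Encoder-decoder class]
Let $\beta\ge1$, $D\ge d_g$ and $\tilde\beta\ge\beta D/d_g$. The class $\ssG$ consists of all compositions
\[
[0,1]^{d_Z+pr}\xrightarrow{\ g_0\ }[0,1]^{D}\xrightarrow{\ g_1\ }[0,1]^{d_g}\xrightarrow{\ g_2\ }[0,1]^{p}
\]
in which the components of $g_0$ and $g_2$ are in $C^\beta(K)$ and use at most $d_g$ arguments each, and the components of $g_1$ are in $C^{\tilde\beta}(K)$.
\end{defi}

A ball $C^\beta(K)$ in $k$ variables has metric entropy $O(\ep^{-k/\beta})$ in the supremum norm (cf.\ \cite[Theorem 2.7.1]{vdvw}). Since the three layers are uniformly Lipschitz, the covering numbers of $\ssG$ satisfy
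\begin{equation}\label{entropy}
\log N(\ep,\ssG,\|\cdot\|_\infty)\le C\ep^{-d_g/\beta},\qquad 0<\ep\le1.
\end{equation}
This is the only property of $\ssG$ used in the two theorems of Section \ref{sec_upper}.

\subsection{Sensitivity, dependence and forecast risk}

For a generator $g$, let $Q_g^j(y)$ be the law of $A_j$ when the recursion is run with $g$ from $Y_0=y$. In particular, $Q_g^0(y)$ is the point mass at the first block of $y$. The dependence of the forecast on the initial state is measured by
\[
\omega_j(g,\sigma):=\sup_{|y-y'|\le\sigma}W_1\big(Q_g^j(y),Q_g^j(y')\big).
\]
Let $b_1,b_2,\dots$ be i.i.d.\ copies of a bounded random variable $b\ge0$. Put $B_0=1$, $B_j=b_1\cdots b_j$ and $B_j^*=\max_{0\le i\le j}B_i$. Let $\beta_Y(q)$ be the coefficient of absolute regularity between $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge q}$.

\begin{defi}[Model]\label{def_model}
Fix $L,\kappa\ge1$. Let $\ssG(b)$ be the set of $g\in\ssG$ with
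\begin{equation}\label{sens}
\omega_j(g,\sigma)\le L\,\IE[1\wedge\sigma B_j]\qquad\text{for all }j\ge0,\ \sigma\in(0,1].
\end{equation}
For $\tau\ge1$, let $\ssP(b,\tau)$ be the set of processes as above with $g^*\in\ssG(b)$ and
\begin{equation}\label{mix}
\beta_Y(q)\le\kappa/q\qquad\text{for all integers }q\ge\tau.
\end{equation}
\end{defi}

For example, if $r=1$ and $g(z,\cdot)$ has Lipschitz constant $b(z)$, then \eqref{sens} holds with $b=b(Z)$ and $L=\sqrt p$. Moreover $\ssG(\Lambda)=\ssG$ for sufficiently large constants $\Lambda$ and $L$. The polynomial mixing assumption of \cite{hr} implies \eqref{mix} with $\tau=1$ and a suitable $\kappa$. Larger values of $\tau$ admit weakly perturbed chaotic systems, which keep their memory for a logarithmic time.

A forecast is a Markov kernel $\hat Q$ from $[0,1]^{pr}$ to $\IR^p$ computed from the data. Its risk at lead time $j$, and the minimax risk over the first $h\le\infty$ lead times, are
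\[
R_j(\hat Q):=\IE\int W_1\big(\hat Q(y),Q_{g^*}^j(y)\big)\,\pi(dy),\qquad
\ssM_{n,h}(b,\tau):=\inf_{(\hat Q_j)}\ \sup_{\ssP(b,\tau)}\ \sup_{1\le j\le h}R_j(\hat Q_j).
\]

\subsection{The estimator}

Let $\sigma_l=2^{-l}$, let $J$ be the largest integer with $\sigma_J\ge\delta_n$, and put
\[
\ep_l:=(\delta_n/\sigma_l)^\theta,\qquad l=0,\dots,J.
\]
Then $\ep_l\le1$, $\ep_J\ge1/2$ and $(\sigma_l\ep_l)^{-d_g/\beta}=n\ep_l^2\ge4^{\theta l}$. By \eqref{entropy} there are $\sigma_l\ep_l$-nets $\ssG_l\subset\ssG$ with
\begin{equation}\label{netsize}
\log|\ssG_l|\le Cn\ep_l^2.
\end{equation}
Let $\varrho_l$ be the uniform density on the centered ball of radius $\sigma_l$ in $\IR^p$. The transition law of $g$, blurred at resolution $\sigma_l$, has the density $q_{g,l}(x|y):=\IE\varrho_l(x-g(Z,y))$. The critic class $\ssF_n$ consists of the functions
\[
f_{l,g,g'}(x,y):=\sigma_l^\theta\int\varrho_l(x'-x)\,\mathrm{sign}\big(q_{g,l}(x'|y)-q_{g',l}(x'|y)\big)\,dx',\qquad 0\le l\le J,\quad g,g'\in\ssG_l.
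\]
Such a critic is bounded by $\sigma_l^\theta$ and is $C\sigma_l^{\theta-1}$-Lipschitz in $x$. Hence all critics are $\theta$-H\"older in $x$ with a common constant. No regularity in $y$ is imposed, and $\ssF_n=-\ssF_n$.

We use the conditional WGAN objective with the latent variable integrated out,
\[
\hat W_n(g):=\max_{f\in\ssF_n}\frac1n\sum_{t=1}^n\Big\{f(A_t,Y_{t-1})-\int f\big(g(z,Y_{t-1}),Y_{t-1}\big)\,\IP^Z(dz)\Big\}.
\]
The estimator $\hat g_n$ minimizes $\hat W_n$ over $\ssG(b)$ up to an error $1/n$. To make it measurable, take the first such element of a countable dense subset.

\section{Theoretical results for the iterated WGAN}\label{sec_upper}

\subsection{One-step error at all resolutions}

Define $d_l(g,g';y):=\int|q_{g,l}(x|y)-q_{g',l}(x|y)|\,dx$.

\begin{thm}\label{thm_onestep}
For every process in $\ssP(b,\tau)$ and every $l=0,\dots,J$,
\[
\IE\int d_l(\hat g_n,g^*;y)\,\pi(dy)\le C\ep_l(1+\tau\ep_l).
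\]
\end{thm}

\textbf{Remark on the smoothness of the critics.} Let $\tau=1$. By Lemma \ref{lem_scales}, the one-step risk measured with $\gamma$-H\"older test functions is at most $C\sum_l\sigma_l^\gamma\ep_l$. This is of order $n^{-\beta/(2\beta+d_g)}$ for every $\gamma\in(\theta,1]$. The usual rate therefore holds in distances much stronger than $W_1$. The bound \eqref{naive} discards this information.

\subsection{Forecast risk}

\begin{thm}\label{thm_upper}
For every process in $\ssP(b,\tau)$ and every $h\ge1$,
\begin{equation}\label{upper}
R_h\big(Q^h_{\hat g_n}\big)\le C\sum_{j=0}^{h-1}\IE\Big[(1\wedge\delta_nB_j)^\theta+\tau\,(1\wedge\delta_nB_j)^{\theta(2-\theta)}\Big].
\end{equation}
The constant does not depend on the law of $b$. The bound remains true, with a larger constant, if $\hat g_n$ is replaced by any $[0,1]^p$-valued generator within uniform distance $C\delta_n$ of it.
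\end{thm}

\textbf{Remark on dependence.} Since $\theta(2-\theta)>\theta$, the second term is of higher order. It is dominated by the first if $\tau=1$.

\textbf{Remark on generator networks.} By \cite[Theorem 5]{sh}, a function in $C^\beta(K)$ of $k$ variables is approximated within $O(N2^{-m}+N^{-\beta/k})$ by a ReLU network with depth $O(m)$ and $O(Nm)$ non-zero parameters. Apply this to the three layers of $\hat g_n$, with $N\asymp n$ and $m$ a large multiple of $\log n$, and clip the outputs to $[0,1]$. The resulting network has depth $O(\log n)$ and $O(n\log n)$ non-zero parameters, and it satisfies \eqref{upper}.

\subsection{Asymptotic confidence intervals}

Let $T:\IR^p\to\IR$ be $1$-Lipschitz. Let $I(y)$ be the closed interval between the $\frac\alpha2$- and $(1-\frac\alpha2)$-quantiles of $T$ under $Q^h_{\hat g_n}(y)$, and let $I^\ep(y)$ be its $\ep$-neighborhood.

\begin{cor}\label{cor_ci}
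For every process in $\ssP(b,\tau)$ and every $\ep>0$,
\[
\IE\int\Big(1-\alpha-Q^h_{g^*}(y)\{T\in I^\ep(y)\}\Big)_+\pi(dy)\le R_h\big(Q^h_{\hat g_n}\big)/\ep.
\]
\end{cor}

Suppose that the right hand side of \eqref{upper} tends to zero along $h=h_n$, and take $\ep$ to be its square root. Then both the enlargement of the intervals and their mean shortfall in conditional coverage tend to zero.

\section{Minimax rates for multi-step forecasting}\label{sec_minimax}

Throughout this section we assume that
\begin{equation}\label{dims}
r\ge d_g\ge3,\qquad p\ge3,\qquad d_Z\ge3,\qquad D\ge6,\qquad \IP^Z\text{ is uniform on }[0,1]^{d_Z}.
\end{equation}
We also assume that $K,L,\kappa$ exceed a constant which depends only on the dimensions, on $\beta,\tilde\beta$, and on the factor $\Lambda$ or the function $b(\cdot)$ specified below.

\subsection{Constant amplification}

For $b=\Lambda>1$ we have $\Psi_{n,h}=(1\wedge\Lambda^{h-1}\delta_n)^\theta$.

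\begin{thm}\label{thm_const}
Let $\Lambda\ge2$ be an integer. There is a constant $\tau_0$ such that for all $\tau\ge\tau_0\log n$ and $h\ge1$,
\[
c\,\Psi_{n,h}\le\ssM_{n,h}(\Lambda,\tau)\le C\,\Psi_{n,h}\big(1+\tau\Psi_{n,h}^{1-\theta}\big).
\]
The upper bound is attained by the iterates of $\hat g_n$ and holds for all real $\Lambda>1$ and all $\tau\ge1$.
\end{thm}

\textbf{Remark on the forecast horizon.} Let $\tau=\tau_0\log n$ and
\[
h_n^*:=\frac{\beta\log n}{d_g\log\Lambda}.
\]
For $h\le h_n^*-C\log\log n$, the minimax risk is of exact order $\Lambda^{\theta h}n^{-\beta/(2\beta+d_g)}$ and tends to zero. Each further step thus costs as much as dividing the sample size by $\Lambda^{d_g/\beta}$. For $h\ge h_n^*$, the minimax risk is bounded away from zero. In contrast, the bound \eqref{naive} is already of order one at $h=\theta h_n^*$.

The next result shows that the larger horizon needs larger generators. Let $\mathcal R(L_g,s)$ be a class of ReLU networks as in \cite{hr,sh}, with a fixed architecture of depth $L_g$ and at most $s$ non-zero parameters, all bounded by one in absolute value. Outputs are clipped to $[0,1]^p$.

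\begin{thm}\label{thm_small}
Let $\Lambda\ge2$ be an integer, $\tau\ge\tau_0\log n$, $L_g\le C\log n$ and $2\le s\le n$. For all large $n$ and every $h\ge1$, there are a process in $\ssP(\Lambda,\tau)$ and a lead time $j\le h$ such that
\[
\inf_{g\in\mathcal R(L_g,s)}\int W_1\big(Q_g^j(y),Q_{g^*}^j(y)\big)\,\pi(dy)\ge c\,\min\big\{1,\ \Lambda^{h-1}(s\log^3n)^{-\beta/d_g}\big\}.
\]
\end{thm}

\textbf{Remark on generator size.} In \cite[Theorem 4.3]{hr} the choice is $s\asymp n^\theta\log n$. The lower bound is then \eqref{naive}, truncated at one and up to logarithms, for every training method. Such networks lose uniform consistency by lead time $\theta h_n^*+O(\log\log n)$. To come within $O(\log\log n)$ steps of $h_n^*$, about $n$ parameters are necessary and sufficient, up to logarithmic factors.

\subsection{Random amplification}

We now consider systems in which unstable episodes are ended by regeneration.

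\begin{thm}\label{thm_random}
Let $b=b(\zeta)$, where $\zeta$ is uniform on $[0,1]$ and $b:[0,1]\to[0,\infty)$ is infinitely differentiable, vanishes on an interval of positive length, and is not identically zero. Then for all $1\le h\le\infty$,
\[
\frac{c\,\Psi_{n,h}}{\log^2n}\le\ssM_{n,h}(b,1)\le C\,\Psi_{n,h}\log n.
\]
The upper bound is attained by the iterates of $\hat g_n$.
\end{thm}

\begin{cor}\label{cor_phase}
Let $b$ be as in Theorem \ref{thm_random}.
\begin{itemize}
\item[(i)] If $\IE b^\theta<1$, then $\ssM_{n,h}(b,1)\asymp n^{-\beta/(2\beta+d_g)}$ uniformly in $1\le h\le\infty$.
\item[(ii)] If $\IE b^\theta>1$ and $\|b\|_\infty^{h-1}\delta_n\le1$, then $\ssM_{n,h}(b,1)$ equals $(\IE b^\theta)^h\,n^{-\beta/(2\beta+d_g)}$ up to logarithmic factors in $n$.
\item[(iii)] If $\IE b^\theta\ge1$, there is a unique $\gamma_*\in(0,\theta]$ with $\IE b^{\gamma_*}=1$, and $\ssM_{n,\infty}(b,1)$ equals $n^{-\gamma_*\beta/d_g}$ up to logarithmic factors in $n$.
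\end{itemize}
\end{cor}

\textbf{Remark on the phase transition.} The perturbation bound in $W_1$ grows with $(\IE b)^h$. The minimax error is governed instead by $\log\IE b^\theta$, the moment Lyapunov exponent of order $\theta$. If $\IE b^\theta<1<\IE b$, the perturbation bound explodes although errors need not compound at all. The number $\gamma_*$ is Kesten's tail index \cite{kesten}. The processes used for the lower bound are geometrically mixing, uniformly in $n$. So even geometric mixing does not extend the one-step rate to all lead times.

\textbf{Remark on non-integer factors.} Let $1<\Lambda_1<\Lambda$ be real. There is a function $b\le\Lambda$ as in Theorem \ref{thm_random} with $\IE b^\theta\ge\Lambda_1^\theta$, and $\ssP(b,1)\subset\ssP(\Lambda,1)$. Hence $\ssM_{n,h}(\Lambda,1)\ge c(\Lambda_1^{h-1}\delta_n)^\theta/\log^2n$ whenever $\Lambda^{h-1}\delta_n\le1$, provided that $K,L,\kappa$ are large enough in terms of $b$.

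\section{Conclusion}\label{sec_conc}

For two families of encoder-decoder time series models, we have determined how the best possible forecast error depends on the lead time. It involves the power $d_g/(2\beta+d_g)$ of the amplification. The optimal growth is attained by iterating one generator trained on one-step transitions, with rougher critics and a larger network than one-step theory suggests.

The critic class is exponentially large, and we make no computational claim. It would be useful to obtain the same rates with network critics. Condition \eqref{sens} is a worst case over initial states, and we do not know the rates under a condition averaged over the stationary law. The logarithmic factors in Theorem \ref{thm_random} and the exact order for non-integer $\Lambda$ also remain to be determined.

\appendix

\section{Proofs of Section \ref{sec_upper}}

\subsection{Error decomposition}

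\begin{lem}\label{lem_scales}
Let $u:[0,1]^p\to\IR$ be continuous with modulus of continuity $\omega_u$. For probability measures $P,Q$ on $[0,1]^p$,
\[
|(P-Q)u|\le2\omega_u(\sigma_J)+C\sum_{l=0}^J\omega_u(\sigma_l)\,\|(P-Q)*\varrho_l\|_{L^1}.
\]
\end{lem}

\begin{proof}
Extend $u$ to $\IR^p$ by composing it with the projection onto the cube. This preserves $\omega_u$. By convexity of the domain, $\omega_u(k\sigma)\le k\omega_u(\sigma)$ for integers $k\ge1$. After subtracting a constant, we have $\|u\|_\infty\le\lceil\sqrt p\,\rceil\omega_u(1)$. With $S_lv:=\varrho_l*v$, telescoping gives
\[
u=(u-S_Ju)+\sum_{l=1}^JS_J\cdots S_l(u-S_{l-1}u)+S_J\cdots S_0u.
\]
The first term is bounded by $\omega_u(\sigma_J)$. The operators $S_l$ commute and contract the supremum norm. Thus the $l$-th summand is $S_lv_l$ with $\|v_l\|_\infty\le\omega_u(\sigma_{l-1})\le2\omega_u(\sigma_l)$, and the last term is $S_0v_0$ with $\|v_0\|_\infty\le\|u\|_\infty$. Finally, $|(P-Q)S_lv|\le\|v\|_\infty\|(P-Q)*\varrho_l\|_{L^1}$.
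\end{proof}

\begin{prop}[Basic inequality]\label{prop_basic}
For every $g\in\ssG$ and $h\ge1$,
\[
\int W_1(Q_g^h,Q_{g^*}^h)\,d\pi\le C\sum_{j=0}^{h-1}\Big\{\omega_j(g,\sigma_J)+\sum_{l=0}^J\omega_j(g,\sigma_l)\int d_l(g,g^*;y)\,\pi(dy)\Big\}.
\]
\end{prop}

\begin{proof}
Let $f$ be $1$-Lipschitz. For $y=(y_1,\dots,y_r)$ put
\[
v_t(y):=Q_g^{h-t}(y)f,\qquad u_{t,y}(x):=v_t(x,y_1,\dots,y_{r-1}).
\]
Then $v_0(y)=Q_g^h(y)f$, $v_h(Y_h)=f(A_h)$ and $v_{t-1}(y)=Q^1_g(y)u_{t,y}$. Summing the increments of $v_t(Y_t)$ along the true process started at $y$ yields
\begin{equation}\label{telescope}
\big(Q_{g^*}^h(y)-Q_g^h(y)\big)f=\sum_{t=1}^h\IE\Big[\big(Q^1_{g^*}(Y_{t-1})-Q^1_g(Y_{t-1})\big)u_{t,Y_{t-1}}\,\Big|\,Y_0=y\Big].
\end{equation}
The modulus of continuity of $u_{t,y}$ is at most $\omega_{h-t}(g,\cdot)$. Lemma \ref{lem_scales} therefore gives a bound that does not depend on $f$. Take the supremum over $f$, integrate with respect to $\pi$, and use $Y_{t-1}\sim\pi$.
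\end{proof}

\subsection{Estimation error}

Let $\pi_n$ be the empirical measure of $Y_0,\dots,Y_{n-1}$.

\begin{lem}\label{lem_mixing}
Let $\mathcal U$ be a finite set of measurable functions with values in $[0,2]$. For $1\le q\le n$,
\[
\IE\max_{u\in\mathcal U}(\pi u-2\pi_nu)\le\frac{8q\log|\mathcal U|}{n}+4\beta_Y(q).
\]
\end{lem}

\begin{proof}
Split the indices into residue classes modulo $q$. The measure $\pi_n$ is a convex combination of the empirical measures of the classes. So it suffices to treat one class, which has $m\ge n/(2q)$ elements. By successive applications of Berbee's coupling lemma \cite{berbee}, its variables can be replaced by i.i.d.\ variables with law $\pi$, each differing from the original with probability at most $\beta_Y(q)$. This costs at most $4\beta_Y(q)$.

Let $\pi_m'$ be the new empirical measure. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\IE\exp(\frac m4(\pi u-2\pi_m'u))\le1$ for every $u\in\mathcal U$. Jensen's inequality bounds the expected maximum by $4\log|\mathcal U|/m$.
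\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_onestep}]
For $g=g^*$ and a critic of level $l$, the summands in $\hat W_n$ are martingale differences bounded by $2\sigma_l^\theta$. Note that $\delta_n^\theta=\sigma_l^\theta\ep_l$. Azuma's inequality and \eqref{netsize} give, for all $x$ larger than a constant,
\[
\IP\big(\hat W_n(g^*)>x\delta_n^\theta\big)\le\sum_{l=0}^J|\ssG_l|^2e^{-x^2n\ep_l^2/8}\le\sum_{l\ge0}e^{-x^24^{\theta l}/16}.
\]
Integration in $x$ and the definition of $\hat g_n$ show that
\begin{equation}\label{objective}
\IE\big[\hat W_n(g^*)+\hat W_n(\hat g_n)\big]\le C\delta_n^\theta.
\end{equation}

Fix $l$. Since $\|\varrho_l(\cdot-x)-\varrho_l(\cdot-x')\|_{L^1}\le C|x-x'|/\sigma_l$, we have $d_l(g,g';y)\le C\|g-g'\|_\infty/\sigma_l$. Let $\bar g$ and $\bar g^*$ be the elements of $\ssG_l$ closest to $\hat g_n$ and $g^*$. Then $d_l(\bar g,\hat g_n;y)$ and $d_l(\bar g^*,g^*;y)$ are at most $C\ep_l$. For $f=f_{l,\bar g^*,\bar g}$ and every $y$, it follows that
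\begin{align*}
\sigma_l^{-\theta}\big(Q^1_{g^*}(y)-Q^1_{\hat g_n}(y)\big)f(\cdot,y)
&=\int\mathrm{sign}(q_{\bar g^*,l}-q_{\bar g,l})\,(q_{g^*,l}-q_{\hat g_n,l})\,dx\\
&\ge d_l(\bar g,g^*;y)-C\ep_l.
\end{align*}
Because $\ssF_n=-\ssF_n$, the $\pi_n$-average of the left hand side is at most $\sigma_l^{-\theta}(\hat W_n(g^*)+\hat W_n(\hat g_n))$. With \eqref{objective} we obtain $\IE\,\pi_nd_l(\bar g,g^*;\cdot)\le C\ep_l$.

Let $q=\lceil\tau\vee\ep_l^{-1}\rceil$. If $q>n$, then $q\ep_l^2\ge1$ and the assertion follows from $d_l\le2$. Otherwise apply Lemma \ref{lem_mixing} to the deterministic family $\{d_l(g,g^*;\cdot):g\in\ssG_l\}$. By \eqref{mix} and \eqref{netsize},
\[
\IE\,\pi d_l(\bar g,g^*;\cdot)\le C(\ep_l+q\ep_l^2+1/q)\le C\ep_l(1+\tau\ep_l).
\]
Replacing $\bar g$ by $\hat g_n$ adds at most $C\ep_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
Apply Proposition \ref{prop_basic} to $\hat g_n$, for fixed data, and use \eqref{sens} and Theorem \ref{thm_onestep}. Since $\ep_J\ge1/2$ and $\ep_l^2\le\ep_l^{2-\theta}$,
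\[
R_h\big(Q^h_{\hat g_n}\big)\le C\sum_{j=0}^{h-1}\IE\sum_{l=0}^J(1\wedge\sigma_lB_j)\big\{(\delta_n/\sigma_l)^\theta+\tau(\delta_n/\sigma_l)^{\theta(2-\theta)}\big\}.
\]
For $0<\gamma<1$ and $B\ge0$ we have
\[
\sum_{l=0}^J(1\wedge\sigma_lB)(\delta_n/\sigma_l)^\gamma\le C_\gamma(1\wedge\delta_nB)^\gamma.
\]
Indeed, the sum is at most $C_\gamma$ because $\sigma_J\ge\delta_n$. Moreover, the terms with $\sigma_lB\le1$ and those with $\sigma_lB>1$ form two geometric progressions whose terms are at most $(\delta_nB)^\gamma$. As $\theta(2-\theta)<1$, this proves \eqref{upper}.

Now let $\|\tilde g-\hat g_n\|_\infty\le C\delta_n$. Use \eqref{telescope} with $(\tilde g,\hat g_n)$ in place of $(g^*,g)$, and couple the one-step laws by a common latent variable. This gives
\[
\sup_yW_1\big(Q^h_{\tilde g}(y),Q^h_{\hat g_n}(y)\big)\le\sum_{j<h}\omega_j(\hat g_n,C\delta_n)\le C\sum_{j<h}\IE[1\wedge\delta_nB_j],
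\]
which is absorbed in \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_ci}]
The function $x\mapsto(1-\mathrm{dist}(T(x),I(y))/\ep)_+$ is $\ep^{-1}$-Lipschitz. It lies between the indicators of $\{T\in I(y)\}$ and $\{T\in I^\ep(y)\}$. Compare its integrals under $Q^h_{\hat g_n}(y)$ and $Q^h_{g^*}(y)$.
\end{proof}

\section{Proofs of Section \ref{sec_minimax}}

\subsection{Two families of processes}\label{sec_families}

Write the first three latent coordinates as $(U_t,\xi_t+\frac12,\zeta_t)$. In both families, the first coordinate of $A_t$ is $U_t$. Thus
\[
X_t:=(U_{t-1},\dots,U_{t-d_g})
\]
is part of $Y_{t-1}$ and is uniform on $[0,1]^{d_g}$.

Fix smooth functions $\psi$ and $\chi$ with values in $[0,1]$, supported in $(0,1)^{d_g}$ and $(-\frac12,\frac12)$ respectively, each with integral at least $\frac12$. Choose an integer $m\ge1$ and a noise level $\sigma$ with
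\begin{equation}\label{admissible}
m^{-\beta}\vee\delta_n^2\le\sigma\le1.
\end{equation}
Put $N=m^{d_g}$ and $\Delta=c_0m^{-\beta}$, where $c_0$ is a small constant. Index the $N$ cells of side length $1/m$ by $k\in\{0,\dots,m-1\}^{d_g}$, and let $\psi_k(x)=\psi(mx-k)$. For $v\in\{0,1\}^N$ define
\[
\mu_v:=\Delta\sum_kv_k\psi_k,\qquad \eta_t:=\sigma\xi_t+\mu_v(X_t)\chi(\xi_t).
\]
The functions $\mu_v$ have values in $[0,1]$ and uniformly bounded $C^\beta$ norms.

Since $\Delta/\sigma\le c_0$, the map $\xi_t\mapsto\eta_t$ is an increasing diffeomorphism onto $[-\sigma/2,\sigma/2]$. The conditional density of $\eta_t$ given $X_t$ takes the values $1/(\sigma+\mu_v(X_t)\chi'(\xi))$. Consequently,
\begin{equation}\label{density}
\begin{gathered}
\text{its ratio to the uniform density lies in }[1-C\Delta/\sigma,\,1+C\Delta/\sigma],\\
\text{and its variation on $\IR$ is at most }C/\sigma.
\end{gathered}
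\end{equation}

\textbf{Family I (constant amplification).} Let $S:[0,\infty)\to[0,1]$ be smooth with $0\le S'\le2$, $S=0$ on $[0,\frac18]$ and $S=1$ on $[1,\infty)$. Since $\Lambda$ is an integer, $G(\rho e^{i\phi}):=S(\rho)e^{i\Lambda\phi}$ is a smooth map of the complex plane. Put
\[
V_t=e^{i\eta_t}G(V_{t-1}),\qquad A_t=\Big(U_t,\frac{1+\mathrm{Re}\,V_t}2,\frac{1+\mathrm{Im}\,V_t}2,0,\dots,0\Big).
\]
On the unit circle, $V_t=e^{i\phi_t}$ with $\phi_t=\Lambda\phi_{t-1}+\eta_t$ modulo $2\pi$. The recursion preserves the property that $\phi_t$ is uniform and independent of $(Z_s)_{s\le t}$. We use the corresponding stationary process. In it, each $\phi_t$ is independent of the whole latent sequence.

\textbf{Family II (random amplification).} Let $a:[0,1]\to[0,1]$ be smooth, not identically zero, and supported in the interval on which $b$ vanishes. Let $S:\IR\to[-2,2]$ be smooth with $0\le S'\le1$ and $S(x)=x$ for $|x|\le1$. With $b_t=b(\zeta_t)$ and $\bar b=1\vee\|b\|_\infty$, put
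\[
V_t=b_tS(V_{t-1})+a(\zeta_t)\eta_t,\qquad A_t=\Big(U_t,\frac12+\frac{V_t}{4\bar b},0,\dots,0\Big).
\]
Let $t_0\le t$ be the last time with $b_{t_0}=0$. Then $V_t$ is a function of $\zeta_{t_0},\dots,\zeta_t$ and of the single variable $\eta_{t_0}$. This defines the stationary process. We write $\lambda:=\IP(b>0)\in(0,1)$.

\begin{lem}\label{lem_member}
If $K,L,\kappa,\tau_0$ are large enough, then for all $v$ and all $m,\sigma$ satisfying \eqref{admissible}, Family I lies in $\ssP(\Lambda,\tau_0\log n)$ and Family II lies in $\ssP(b,1)$.
\end{lem}

\begin{proof}
\emph{Structure.} Let $g_0$ output the three latent coordinates, the one or two coordinates that encode $V_{t-1}$, and $\mu_v(X_t)$. These are at most six numbers. Let $g_1$ compute from them the first three coordinates of $A_t$. It maps into the unit cube, and each of its derivatives is bounded uniformly in $\sigma\le1$. Let $g_2$ copy these three coordinates. Padding with zeros gives an element of $\ssG$, by \eqref{dims}.

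\emph{Sensitivity.} Run the recursion from $y$ and $y'$ with the same latent variables. In Family I, for every initial state,
\[
V_j=S^{\circ j}(|V_0|)\exp\Big(i\Lambda^j\arg V_0+i\sum_{t=1}^j\Lambda^{j-t}\eta_t\Big),\qquad j\ge1.
\]
As a function of $V_0$, this has radial derivative at most $2^j\le\Lambda^j$ and tangential derivative at most $8\Lambda^j$. Each $\eta_t$ is $C$-Lipschitz in $y$. Hence $|A_j-A_j'|\le C(1\wedge\Lambda^j|y-y'|)$, which gives \eqref{sens}.

In Family II we have $|V_t-V_t'|\le b_t|V_{t-1}-V_{t-1}'|+C|y-y'|\Ii_{\{t\le d_g\}}$. Hence, for $0<x\le1$,
\[
\omega_j(g,x)\le C\sum_{i=0}^{j\wedge d_g}\IE[1\wedge xB_{j-i}].
\]
Since $\IE[1\wedge xB_j]\ge(\IE[1\wedge b])^i\,\IE[1\wedge xB_{j-i}]$, this again gives \eqref{sens}.

\emph{Mixing.} The process $Y_t$ is a stationary Markov chain. So $\beta_Y(q)$ is the $\pi$-average of the total variation distance between $\pi$ and the law of $Y_q$ given $Y_0=y$ (cf.\ \cite{davydov}). Let $q\ge2r$.

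In Family I, $Y_q$ is a function of $\phi_{q-r+1}$ and $Z_2,\dots,Z_q$. Condition on $Y_0$ and on all later latent coordinates except $\xi_1$. Then $\phi_{q-r+1}$ equals $\Lambda^{q-r}\eta_1$ plus a constant, modulo $2\pi$. If a density on $\IR$ is wrapped around the circle, the result differs from $1/(2\pi)$ by at most the variation of the density; this is the error bound for a Riemann sum. By \eqref{density},
\[
\beta_Y(q)\le\frac{C}{\sigma\Lambda^{q-r}}\le C\delta_n^{-2}2^{-q},
\]
which is at most $1/q$ for $q\ge\tau_0\log n$.

In Family II, two trajectories driven by the same $Z_1,Z_2,\dots$ have the same $Y_q$ if $b_t=0$ for some $d_g<t\le q-r+1$. Thus $\beta_Y(q)\le\lambda^{q-2r}$, and \eqref{mix} holds with $\tau=1$ for large $\kappa$.
\end{proof}

\subsection{The lower bound at one noise level}

For both families, with $b=\Lambda$ in Family I, define
\[
\Gamma_j(\sigma):=\IE\big[B_{j-1}\Ii_{\{\sigma B_{j-1}^*\le1\}}\big].
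\]
Let $Q_v^j$ and $\pi_v$ denote the forecast kernel and the stationary law under $v$. Fix a lead time $j$. We use the $1$-Lipschitz test functions
\[
T_y(x):=\tfrac12\,\mathrm{Im}\Big(\big\{(2x_2-1)+i(2x_3-1)\big\}e^{-i\Lambda^j\phi_0}\Big)\quad\text{(Family I)},\qquad T_y(x):=x_2\quad\text{(Family II)}.
\]
Here $\phi_0$, and $X_1$ below, are read off from $Y_0=y$. In Family I we only consider states on the unit circle. Put $F_v(y):=Q_v^j(y)T_y$.

\begin{lem}\label{lem_sep}
If $v'$ arises from $v$ by changing $v_k$ from $0$ to $1$, then
\[
|F_{v'}(y)-F_v(y)|\ge c\,\Delta\,\Gamma_j(\sigma)\,\psi_k(X_1).
\]
\end{lem}

\begin{proof}
Use the same latent variables for $v$ and $v'$. Then $\eta_t'\ge\eta_t$ for all $t$, and $\eta_1'-\eta_1=\Delta\psi_k(X_1)\chi(\xi_1)$.

In Family I we may assume $\sigma\Lambda^{j-1}\le1$, since otherwise $\Gamma_j(\sigma)=0$. Then
\begin{equation}\label{sine}
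F_v(y)=\tfrac12\,\IE[\sin\Theta\mid Y_0=y],\qquad\Theta:=\sum_{t=1}^j\Lambda^{j-t}\eta_t\in[-1,1].
\end{equation}
On $[-1,1]$ the sine has slope at least $\frac12$, and $\IE\chi(\xi_1)\ge\frac12$. The claim follows with $c=\frac18$.

In Family II the recursion is monotone, so $V_j'\ge V_j$ always. Suppose that $a(\zeta_1)>0$, that $b_2\cdots b_j>0$, and that $\sigma b_2\cdots b_t\le1$ for all $t\le j$. Then $b_1=0$ and $a(\zeta_t)=0$ for $2\le t\le j$. From time $1$ to time $j$, both trajectories stay in the region where $S$ is the identity. Hence
\[
V_j'-V_j=a(\zeta_1)\,b_2\cdots b_j\,(\eta_1'-\eta_1).
\]
Taking expectations and using independence proves the claim.
\end{proof}

\begin{prop}\label{prop_lower}
In the models of Theorems \ref{thm_const} and \ref{thm_random}, for every $\sigma\in[\delta_n,1]$, every $j\ge1$ and every forecast $\hat Q$,
\[
\sup_{\ssP}R_j(\hat Q)\ge c\,(\delta_n/\sigma)^\theta\,\sigma\,\Gamma_j(\sigma).
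\]
\end{prop}

\begin{proof}
Take $m=\lceil(n/\sigma^2)^{1/(2\beta+d_g)}\rceil$. Since $(\sigma^2/n)^{\beta/(2\beta+d_g)}=\sigma(\delta_n/\sigma)^\theta\le\sigma$, condition \eqref{admissible} holds, and
\begin{equation}\label{choice}
\Delta\ge c\,\sigma(\delta_n/\sigma)^\theta,\qquad \frac{\Delta}{\sigma}\le c_0,\qquad\frac{n\Delta^2}{N\sigma^2}\le c_0^2.
\end{equation}
Let $\tilde Y_0$ come from an independent copy of the process, let $\tilde X_1$ be the corresponding part of $\tilde Y_0$, and put $\hat F:=\hat Q(\tilde Y_0)T_{\tilde Y_0}$. Under $v$,
\[
R_j(\hat Q)\ge\sum_k\ell_k(v),\qquad\ell_k(v):=\IE_v\big[|\hat F-F_v(\tilde Y_0)|\,\Ii_{\{\tilde X_1\in\text{cell }k\}}\big].
\]

Let $v,v'$ differ only at $k$. We couple the two experiments. For the observed process and for its copy, use the same variables $U_t,\zeta_t$ under $v$ and $v'$. In Family I, also use the same phases at time $-r+1$. Given these shared variables, the data and $\tilde Y_0$ are a function of finitely many independent variables $\eta_t$, and this function does not depend on $v$. At most $n+r$ of them belong to the observed process, namely those with $-r+2\le t\le n$ and, in Family II, the one at the last zero of $b_t$ up to time $-r+1$. Likewise, at most $r$ belong to the copy.

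The conditional law of $\eta_t$ differs between $v$ and $v'$ only if $X_t$ lies in cell $k$. In that case the Kullback-Leibler divergence is at most $C\Delta^2/\sigma^2$, by \eqref{density}. The relevant times are independent of the $U_t$. So, given $\tilde X_1$, the expected number of affected variables is at most $(n+r)/N+r$. Couple the two vectors of variables $\eta_t$ maximally. By the inequalities of Pinsker and Jensen and by \eqref{choice}, the probability that they differ, given $\tilde X_1$, is at most
\[
\Big\{C\frac{\Delta^2}{\sigma^2}\Big(\frac{n+r}N+r\Big)\Big\}^{1/2}\le Cc_0\le\frac12
\]
for small $c_0$. When they agree, $\hat F$ and $\tilde Y_0$ agree as well. The triangle inequality and Lemma \ref{lem_sep} now give
\[
\ell_k(v)+\ell_k(v')\ge\tfrac12\,c\,\Delta\,\Gamma_j(\sigma)\,\IE\psi_k(\tilde X_1)\ge\frac{c\,\Delta\,\Gamma_j(\sigma)}{4N}.
\]
Average over $v$, sum over $k$, and use \eqref{choice} and Lemma \ref{lem_member}.
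\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Theorem \ref{thm_const}]
Let $j\le h$ be maximal with $\Lambda^{j-1}\delta_n\le1$, and put $\sigma=\Lambda^{1-j}$. Then $\sigma\Gamma_j(\sigma)=1$ and $(\delta_n/\sigma)^\theta\ge\Lambda^{-\theta}\Psi_{n,h}$. Proposition \ref{prop_lower} gives the lower bound.

If $\Lambda^{h-1}\delta_n\le1$, the sums in \eqref{upper} are geometric and yield $C(\Psi_{n,h}+\tau\Psi_{n,h}^{2-\theta})$ for all lead times up to $h$. Otherwise $\Psi_{n,h}=1$, and the risk is at most $\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_small}]
Use Family I with $m=\lceil(C_1s\log^3n)^{1/d_g}\rceil$, where $C_1$ is chosen below. Let $j\le h$ be maximal with $\Lambda^{j-1}\le m^\beta$, and put $\sigma=\Lambda^{1-j}$. For large $n$ we have $m\ge32$ and $N\le n^2$. Thus \eqref{admissible} holds, and $j+\log(1/\Delta)\le C\log n$ with $C$ independent of $C_1$.

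\emph{Packing.} Consider only vectors $v$ supported on cells contained in $\{x_1\le\frac1{16}\}$. There are at least $N/32$ such cells. By the Varshamov-Gilbert bound \cite[Lemma 2.9]{tsybakov}, there are $e^{cN}$ such vectors with pairwise Hamming distance at least $cN$. Let $v,v'$ be two of them, and let $X_1$ lie in a cell $k$ with $v_k\ne v_k'$.

In \eqref{sine}, first replace $\eta_1$ by $\eta_1'$. This changes the value by at least $\Lambda^{j-1}\Delta\psi_k(X_1)/8$. For $t\ge2$, the first coordinate of $X_t$ is independent of $Y_0$, so $\IE[|\eta_t-\eta_t'|\mid Y_0]\le\Delta/16$. Replacing all these variables changes the value by at most $\Lambda^{j-1}\Delta/32$. Let $\pi_0$ be the stationary law for $v=0$. Since $\psi_k$ has mean at least $\frac12$ on its cell, integration over the cells where $v$ and $v'$ differ gives
\[
\|F_v-F_{v'}\|_{L^1(\pi_0)}\ge\ep:=c\,\Lambda^{j-1}\Delta.
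\]
The state $Y_0$ is a function of the $U_t$, one uniform phase, and $r-1$ variables $\eta_t$. So \eqref{density} implies $\pi_v\ge\pi_0/2$ for small $c_0$.

\emph{Covering.} A network in $\mathcal R(L_g,s)$ has Lipschitz constant at most $s^{L_g+1}$. Running two networks with the same latent variables shows that $F_g(y):=Q_g^j(y)T_y$ satisfies
\[
\|F_g-F_{g'}\|_\infty\le(2+s^{L_g+1})^j\|g-g'\|_\infty\le e^{C\log^3n}\|g-g'\|_\infty.
\]
By \cite[Lemma 5 and Remark 1]{sh}, the metric entropy of $\mathcal R(L_g,s)$ at radius $x\le1$ is at most $Cs(\log(1/x)+L_g\log s)$. Hence the functions $F_g$ are covered by $\exp(Cs\log^3n)$ uniform balls of radius $\ep/8$.

Each ball comes within $L^1(\pi_0)$-distance $\ep/8$ of at most one function $F_v$ of the packing. For large $C_1$ there are fewer balls than packing points. So some $v$ satisfies $\|F_g-F_v\|_{L^1(\pi_0)}\ge\ep/8$ for all networks $g$, and then
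\[
\int W_1(Q_g^j,Q_v^j)\,d\pi_v\ge\ep/16\ge c\min\{1,\Lambda^{h-1}m^{-\beta}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_random}]
Choose an integer $1\le h_0\le C\log n$ with $\lambda^{h_0}\le\delta_n^\theta$, and let $H=h\wedge h_0$. We have $\IP(B_j>0)=\lambda^j$ and $\Psi_{n,h}\ge\Psi_{n,H}\ge\delta_n^\theta$. Therefore
\[
\sum_{j<h}\IE(1\wedge\delta_nB_j)^\theta\le h_0\Psi_{n,h}+\sum_{j\ge h_0}\lambda^j\le C\Psi_{n,h}\log n,
\]
and Theorem \ref{thm_upper} gives the upper bound.

For the lower bound, note that $\Psi_{n,h}\le\Psi_{n,H}+\lambda^{h_0}\le2\Psi_{n,H}$. We claim that for every realization of the factors,
\begin{equation}\label{pathwise}
\sum_{l=0}^J\sum_{i=0}^{H-1}\ep_l\,\sigma_lB_i\,\Ii_{\{\sigma_lB_i^*\le1\}}\ge\frac1{2\bar b}\,(1\wedge\delta_nB_{H-1}^*)^\theta.
\end{equation}
If $\sigma_JB^*_{H-1}\le1$, choose $i<H$ with $B_i=B_{H-1}^*\ge1$ and $l$ with $\frac12<\sigma_lB_i\le1$. The corresponding term is at least $\frac12(\delta_nB_i)^\theta$. Otherwise take $l=J$, and let $i+1$ be the first index with $\sigma_JB_{i+1}>1$. Then $\sigma_JB_i^*\le1$, $\sigma_JB_i>1/\bar b$ and $\ep_J\ge\frac12$. This proves \eqref{pathwise}.

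Take expectations in \eqref{pathwise}. There are at most $C\log^2n$ terms, so some $l\le J$ and $j\le H$ satisfy $\ep_l\sigma_l\Gamma_j(\sigma_l)\ge c\Psi_{n,h}/\log^2n$. Proposition \ref{prop_lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_phase}]
(i) The right hand side of \eqref{upper} is at most $C\delta_n^\theta\sum_{j\ge0}(\IE b^\theta)^j$. The lower bound is Proposition \ref{prop_lower} with $j=1$ and $\sigma=1$.

(ii) Here $\Psi_{n,h}=\delta_n^\theta\,\IE(B_{h-1}^*)^\theta$. The expectation lies between $(\IE b^\theta)^{h-1}$ and $\sum_{j<h}(\IE b^\theta)^j$. Apply Theorem \ref{thm_random}.

(iii) The function $\gamma\mapsto\IE b^\gamma$ is convex and continuous on $(0,\theta]$, and tends to $\lambda<1$ as $\gamma\downarrow0$. This gives existence and uniqueness of $\gamma_*$. The martingale $B_j^{\gamma_*}$ is eventually zero. Stopping it when $B_j$ first exceeds $x\ge1$ shows that
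\[
(\bar bx)^{-\gamma_*}\le\IP\Big(\max_{j\ge0}B_j>x\Big)\le x^{-\gamma_*}.
\]
The choice $x=1/\delta_n$ gives $\Psi_{n,\infty}\ge c\delta_n^{\gamma_*}$. Since $\gamma_*\le\theta$, we also have
\[
\Psi_{n,\infty}\le\delta_n^\theta+\int_{\delta_n^\theta}^1\delta_n^{\gamma_*}t^{-\gamma_*/\theta}\,dt\le C\delta_n^{\gamma_*}\log n.
\]
The assertion follows from Theorem \ref{thm_random}.
\end{proof}

\end{document}
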